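\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{Pr}}
\newcommand{\FS}{\mathsf{FS}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Testing Juntas with Few Rounds of Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of quantum queries needed to test, to accuracy $\eps$, whether a Boolean function is a $k$-junta, when the queries must be issued in $R$ parallel rounds. The tester of At{\i}c{\i} and Servedio makes $O(k/\eps)$ queries in one round. Recent work of Bao, Gao and Yao lowers this to $O(k/(\eps\log k))$, and shows that with unlimited rounds the complexity is $\Theta(\sqrt{k/\eps})$. We determine the tradeoff between these extremes. For $2^{-0.9k}\le\eps\le1/3$ we prove the following.
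\begin{itemize}
\item For every fixed $\gamma>0$ and every $R\le k^{-\gamma}\sqrt{k/\eps}$, there is an $R$-round tester that makes $O(k/(\eps R\log k))$ queries in total.
\item Every $R$-round tester makes $\Omega(k/(\eps R\log k))$ queries. In particular, Fourier sampling is optimal among all quantum algorithms with a constant number of rounds.
\item A tester that never rejects a junta makes $\Omega(k/(\eps R))$ queries. Hence the At{\i}c{\i}--Servedio tester is optimal among constant-round testers with one-sided error.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A \emph{$k$-junta} is a Boolean function with at most $k$ relevant variables. At{\i}c{\i} and Servedio \cite{AS} showed that this property can be tested with $O(k/\eps)$ samples from the Fourier spectrum of the function. They also proved that $\Omega(\sqrt k)$ samples are necessary, and asked for the gap to be closed. All the samples in their tester can be taken at the same time.

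Later work reduced the number of queries by making them sequential. Ambainis, Belovs, Regev and de Wolf \cite{ABRW} gave an adaptive tester with $O(\sqrt{k/\eps}\log k)$ queries, and Bun, Kothari and Thaler \cite{BKT} proved an $\tilde\Omega(\sqrt k)$ lower bound. Bao, Gao and Yao \cite{BGY} then showed that the adaptive complexity is $\Theta(\sqrt{k/\eps})$; see also \cite{KMSS} for the lower bound at constant $\eps$. Another algorithm in \cite{BGY} shows that $O(k/(\eps\log k))$ Fourier samples suffice.

The adaptive testers must stay coherent through a long chain of oracle calls. It is therefore natural to ask how much of their advantage survives when the chain is short. Questions of this kind have been answered for search \cite{Zalka} and for element distinctness \cite{JMW}. For juntas, the results above do not even exclude a one-round tester with $O(\sqrt k)$ entangled queries at constant $\eps$.

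\subsection{Our results}

Our main theorem gives the cost of limited adaptivity up to a constant factor.

\begin{theorem}\label{main}
Fix $\gamma\in(0,1]$. Let $k$ be sufficiently large, $n\ge9k$, $2^{-0.9k}\le\eps\le1/3$, and $1\le R\le k^{-\gamma}\sqrt{k/\eps}$. The number of quantum queries necessary and sufficient to test $k$-juntas over $\bits^n$ to accuracy $\eps$ in $R$ rounds is
\[
\Theta\!\left(\frac{k}{\eps R\log k}\right).
\]
Only the constant in the upper bound depends on $\gamma$. The lower bound holds for every $R$.
\end{theorem}

Since rounds beyond $O(\sqrt{k/\eps})$ do not help \cite{BGY}, the theorem covers all relevant values of $R$ except for the last factor of $k^\gamma$.

For constant $R$ the upper bound is due to \cite{BGY}, and we use their sample tester as a subroutine. For growing $R$ the difficulty is to keep the factor $\log k$ in the denominator. We combine a subsampling argument with a new counting procedure, which stores the number of influential variables in a geometric phase. The procedure solves a version of the gapped group testing problem of \cite{ABRW}, and it parallelizes well enough to absorb all logarithmic overheads.

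The lower bound is new already for $R=1$. At constant $\eps$ it raises the bound for non-adaptive quantum testers from $\Omega(\sqrt k)$ to $\Omega(k/\log k)$. It also covers arbitrary joint measurements on quantum examples, as well as Fourier samples, so the answer to the question in \cite{AS} is $\Theta(k/(\eps\log k))$ in all three models. For Fourier samples alone, such a bound can also be derived from lower bounds for support size \cite{VV,WY,BGY}.

\subsection{Organization}

Section~\ref{prelim} sets up the models and states the results we quote. The algorithm is in Section~\ref{upper} and the lower bounds are in Section~\ref{lower}.

\section{Preliminaries}\label{prelim}

\subsection{The problem and the models}

A function $f:\bits^n\to\bits$ is \emph{$\eps$-far} from $k$-juntas if it disagrees with each of them on at least an $\eps$ fraction of the inputs. A \emph{tester} accepts every $k$-junta, and rejects every $\eps$-far function, with probability at least $2/3$. It has \emph{one-sided error} if it always accepts $k$-juntas.

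A quantum query is the map $\ket{x,b}\mapsto\ket{x,b\cdot f(x)}$. An \emph{$R$-round algorithm} applies $t_j$ queries in parallel in round $j$, for fixed $t_1,\dots,t_R$. Before and after each round it may apply any operation that does not depend on $f$. It makes $t=\sum_jt_j$ queries and has \emph{width} $\max_jt_j$. Measurements can be deferred without changing these parameters.

One query prepares one quantum example $2^{-n/2}\sum_x\ket{x,f(x)}$. So an algorithm that uses $t$ quantum examples is a one-round algorithm with $t$ queries.

\subsection{Harmonic analysis and distributions over sets}

Write $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$. The Fourier sampling oracle $\FS$ returns the set $S$ with probability $\hat f(S)^2$.

Let $\mu$ be a distribution over subsets of a finite set. We call $\mu$ \emph{$k$-covered} if some set $T$ of size at most $k$ contains $S\sim\mu$ with probability one. We call it \emph{$(k,\eps)$-uncovered} if $\P[S\not\subseteq T]\ge\eps$ for every $T$ of size at most $k$. The Fourier samples of a $k$-junta are $k$-covered. Those of an $\eps$-far function are $(k,\eps)$-uncovered \cite{AS}, and this survives a random merging of the variables.

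\begin{fact}[Blais, Weinstein and Yoshida \cite{BWY}]\label{hash}
Let $N=ck^2$ for a sufficiently large integer constant $c$, and let $h:[n]\to[N]$ be uniformly random. If $f$ is $\eps$-far from $k$-juntas, then with probability at least $5/6$, every $T\subseteq[N]$ with $|T|\le k$ satisfies $\sum_{S:\,h(S)\not\subseteq T}\hat f(S)^2\ge\eps/4$.
\end{fact}

In \cite{BWY} this is phrased in terms of the probability that $f$ changes when the variables outside $h^{-1}(T)$ are resampled. That probability is half of the sum above.

\subsection{Additional tools}

\begin{fact}[Bao, Gao and Yao {\cite[Theorem 3.2]{BGY}}]\label{union}
For sufficiently large $K$ and $0<\delta<1/32$, there is a classical algorithm that uses $O(K/(\delta\log K))$ independent samples and distinguishes $K$-covered from $(K,\delta)$-uncovered distributions with error at most $1/100$.
\end{fact}

Here the error has been reduced by a constant number of repetitions. The case of singleton sets was obtained independently by Wang \cite{Wang}.

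\begin{fact}[Chernoff bounds]
Let $\xi$ be a sum of independent $[0,1]$-valued random variables and let $0<\alpha\le1$. If $\E\xi\le m$ then $\P[\xi\ge(1+\alpha)m]\le e^{-\alpha^2m/3}$. If $\E\xi\ge m$ then $\P[\xi\le(1-\alpha)m]\le e^{-\alpha^2m/2}$.
\end{fact}

Logarithms are to base $2$, and $o(1)$ refers to $k\to\infty$. A quantity is \emph{negligible} if it is $e^{-\Omega(\log^2k)}$. We write $X,Y,Z$ for the Pauli matrices.

\subsection{Amplified Fourier sampling}

Fix $h:[n]\to[N]$, and let $\mu$ be the distribution of the image under $h$ of a Fourier sample. For $C\subseteq[N]$ put $\hit(C)=\P_{S\sim\mu}[S\cap C\ne\emptyset]$.

\begin{fact}[See \cite{BHMT}]\label{draw}
For odd $r$ there is a procedure $\Draw(C,r)$ that makes $r$ sequential queries. It returns each set $S$ that meets $C$ with probability $g\mu(S)$, and otherwise returns $\emptyset$. The \emph{gain} $g$ does not depend on $S$, equals $1$ when $r=1$, and satisfies
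\[
r^2\bigl(1-r^2\hit(C)\bigr)\le g\le r^2 .
\]
\end{fact}

Indeed, a phase query between two layers of Hadamard gates is a self-inverse circuit that prepares $\sum_S\hat f(S)\ket S$. After $(r-1)/2$ steps of amplitude amplification, $g=\sin^2(r\phi)/\sin^2\phi$, where $\sin^2\phi=\hit(C)$. The bounds follow from $|\sin r\phi|\le r\sin\phi$, from $\sin^2y\ge y^2-y^4/3$, and from $\sin\phi\le\phi\le\frac\pi2\sin\phi$.

\section{Testing juntas in few rounds}\label{upper}

\subsection{Known results}

The following two theorems describe the ends of the tradeoff.

\begin{theorem}[See \cite{AS,BGY}]\label{oneround}
Juntas can be tested with $O(k/\eps)$ calls to $\FS$ and one-sided error. For large $k$, they can be tested with $O(k/(\eps\log k))$ calls to $\FS$ and two-sided error.
\end{theorem}

The second statement is Fact~\ref{union} applied to Fourier samples.

\begin{theorem}[See \cite{BGY}]
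For $n\ge2k$ and $2^{-k/16}\le\eps\le1/8$, testing $k$-juntas with unlimited rounds has quantum query complexity $\Theta(\sqrt{k/\eps})$.
\end{theorem}

\subsection{A new testing algorithm}

It is convenient to fix the width and bound the number of rounds.

\begin{theorem}\label{width}
Let $k$ be sufficiently large, $2^{-k}\le\eps\le1$, and $w\ge\lceil\log k\rceil^{165}$. There is a $k$-junta tester of width at most $w$ whose number of rounds is
\[
O\left(1+\sqrt{\frac{k}{\eps w\log\min(w,k)}}\right).
\]
\end{theorem}

This implies the upper bound in Theorem~\ref{main}. Let $C$ be the constant in Theorem~\ref{width}. If $R<2C$, use Theorem~\ref{oneround}. Otherwise take $w=\lceil4C^2k/(\gamma\eps R^2\log k)\rceil$. For large $k$ we have $w\ge k^\gamma$, so the tester has at most $C+R/2\le R$ rounds and makes at most $Rw$ queries.

We turn to the proof of Theorem~\ref{width}. Choose $h$ as in Fact~\ref{hash}, and rename $\eps/4$ as $\eps$. It is enough to decide, with error at most $1/6$, whether the resulting distribution $\mu$ over subsets of $[N]$ is $k$-covered or $(k,\eps)$-uncovered. From now on $S$ denotes a sample from $\mu$ and $p_i=\P[i\in S]$. For the analysis we number the elements so that $p_1\ge p_2\ge\cdots$. Put
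\[
L=\lceil\log k\rceil,\qquad \eta=L^{-2},\qquad z=\lfloor\min(w,k)^{1/11}\rfloor,\qquad \tau_*=\frac{z\eps}{k},\qquad s=\lfloor k/z^9\rfloor .
\]
Then $z\ge L^{15}$ and $s\ge z^2$. We aim for $O(R_0)$ rounds, where $R_0=1+\sqrt{k/(\eps w\log z)}$. Define
\[
H=\{i:p_i\ge\tau_*\},\qquad \ell=\E\bigl[\min(s,|S\setminus H|)\bigr].
\]
Every $(k,\eps)$-uncovered distribution has at least one of the following types.
\begin{center}
\begin{tabular}{c l l}
Type & Condition & Detected by\\ \hline
I & $p_{k+1}\ge L^2/w$ & Stage 1 (direct sampling)\\
II & $|H|\le k$ or $\ell\ge\eps/2$ & Stage 2 (subsampling)\\
III & neither of the above & Stage 3 (counting)
\end{tabular}
\end{center}
The tester runs the three stages in turn and accepts if none of them rejects.

\medskip\noindent\textbf{Stage 1.} Take $w$ samples in one round. Reject if their union has more than $k$ elements.

\medskip
This stage never rejects a $k$-covered distribution. For type I, it sees all of $1,\dots,k+1$ except with probability $(k+1)e^{-L^2}$. The other two stages share a subroutine.

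\subsubsection{Listing the frequent elements of a set}

Call $B\subseteq[N]$ \emph{$\tau$-thin} if deleting at most $z^9$ of its elements leaves a set $B'$ with $\hit(B')\le z^9\tau$.

\begin{lemma}\label{list}
Let $u\ge z^{10}$ be an integer and $2^{-2k}\le\tau\le1$. There is a procedure $\List(B,\tau)$ of width at most $u$ with $O(1+L^3/\sqrt{u\tau})$ rounds, on a schedule independent of $B$. It returns either \textsc{Overflow} or a set $U\subseteq B$. The following hold except with negligible probability.
\begin{enumerate}
\item[(a)] If it returns $U$, then $U$ contains every $i\in B$ with $p_i\ge\tau$, contains no $i$ with $p_i<(1-\eta)\tau$, and satisfies $\hit(B\setminus U)\le10z^9\tau$.
\item[(b)] If $B$ is $\tau$-thin, it does not return \textsc{Overflow}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho\ge1$ be the least power of $3$ with $u\rho^2\tau\ge L^6$. Put $m=\lceil L^6/(\rho^2\tau)\rceil\le u$ and $c=m\rho^2\tau\ge L^6$. Start with $U=\emptyset$ and run the following phase for $r=1,3,9,\dots,\rho$.
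\begin{enumerate}
\item Call $\Draw(B\setminus U,r)$ $m$ times in parallel. Add to $U$ every element of $B\setminus U$ that appears at least $(1-\eta/2)c$ times.
\item With the updated $U$, call $\Draw(B\setminus U,r)$ $m$ more times in parallel. If more than $4z^9c$ results are nonempty, declare \textsc{Overflow} and idle through the remaining rounds.
\end{enumerate}
There are $O(\rho)$ rounds, as required. There are $O(k)$ phases and $O(k^2)$ elements. Each Chernoff bound below fails with probability $e^{-\Omega(\eta^2c)}$, so the total failure probability is negligible.

The gain never exceeds $\rho^2$. An element with $p_i<(1-\eta)\tau$ therefore has expected count at most $(1-\eta)c$, and is never added.

Put $\tau^{(r)}=\tau\rho^2/r^2$, so that $mr^2\tau^{(r)}=c$. We show by induction that both gains in phase $r$ are at least $(1-\eta/4)r^2$. This holds for $r=1$. Suppose it holds for $r$. An element of $B\setminus U$ with $p_i\ge\tau^{(r)}$ has expected count at least $(1-\eta/4)c$, so it is added in step 1. If afterwards $\hit(B\setminus U)>10z^9\tau^{(r)}$, then step 2 expects at least $8z^9c$ nonempty results and declares \textsc{Overflow}. So if there is a next phase, it begins with
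\[
(3r)^2\,\hit(B\setminus U)\le90z^9\rho^2\tau\le810z^9L^6/u\le\eta/4,
\]
where we used the minimality of $\rho>1$. Since $U$ only grows, Fact~\ref{draw} completes the induction. The conclusions for $r=\rho$ give (a).

If $B$ is $\tau$-thin, then after step 1 we have $\hit(B\setminus U)\le z^9\tau^{(r)}+z^9\tau\le2z^9\tau^{(r)}$. Step 2 then expects at most $2z^9c$ nonempty results, which gives (b).
\end{proof}

\subsubsection{The subsampling stage}

Restricting attention to a small random set of elements makes useful samples rare, so that they can be amplified. Put $\beta=z^6/k$ and $K=z^6+z^4$. Let $\rho_*$ be the least odd integer that is at least $C_0\sqrt{k/(\eps w\log z)}$, for a large absolute constant $C_0$.

\medskip\noindent\textbf{Stage 2.}
\begin{enumerate}
\item Put each element of $[N]$ in $B$ independently with probability $\beta$.
\item Run $\List(B,\tau_*)$ with $u=w$. Reject on \textsc{Overflow}; otherwise let $U$ be the result.
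\item Let $\mu'$ be the distribution of $U\cup(B\cap\Draw(B\setminus U,\rho_*))$. Apply Fact~\ref{union} to $\mu'$ with parameters $K$ and $\delta=\rho_*^2\beta\eps/8$, taking all samples in parallel. Reject if it answers ``uncovered.''
\end{enumerate}
We have $\delta=O(z^6/k+z^6/w)=o(1)$. Step 3 needs $O(k/(\rho_*^2\eps\log z))$ samples, which is at most $w$ when $C_0$ is large. So the stage has width at most $w$ and $O(R_0)$ rounds.

\begin{lemma}\label{subsample}
Suppose $\mu$ has type II. With probability $1-o(1)$ over $B$, every $T\supseteq H\cap B$ with $|T|\le K$ satisfies $\P[S\cap B\not\subseteq T]\ge\beta\eps/4$.
\end{lemma}

\begin{proof}
Let $k'=\max(0,k-|H|)$. Let $S'$ consist of the first $\min(s,|S\setminus H|)$ elements of $S\setminus H$, and put $p_i'=\P[i\in S']$. Then $p_i'\le\tau_*$ and $\sum_ip_i'=\ell$.

We claim that after the $k'$ largest $p_i'$ are removed, the rest sum to at least $\eps/2$. If $|H|>k$, this is the assumption $\ell\ge\eps/2$. Suppose $|H|\le k$. If $\P[|S\setminus H|>s]>\eps/2$, the sum is at least $\ell-k\tau_*\ge s\eps/2-z\eps\ge\eps/2$. Otherwise let $T_0$ consist of $H$ and the $k'$ removed elements. Since $|T_0|\le k$, with probability at least $\eps/2$ we have both $S\not\subseteq T_0$ and $S'=S\setminus H$. The claim follows by a union bound.

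Let $p^*\le\tau_*$ be the $(k'+1)$-st largest $p_i'$. Put $c_i=\min(p_i',p^*)$ and $\Lambda=\sum_ic_i$. By the claim, $\Lambda\ge k'p^*+\eps/2$. Given $B$, put $a_i=\P[S'\cap B=\{i\}]$. Summing over indices with $p_i'>0$, define
\[
\xi_1=\sum_{i\in B}c_i,\qquad \xi_2=\sum_{i\in B}c_i\,(1-a_i/p_i').
\]
Since $\min(a_i,p^*)\ge c_ia_i/p_i'$, we have $\sum_i\min(a_i,p^*)\ge\xi_1-\xi_2$. Each of the following three events has probability $1-O(1/z)$.
\begin{itemize}
\item $\xi_1\ge(1-z^{-2})\beta\Lambda$. The mean of $\xi_1$ is $\beta\Lambda$ and its variance is at most $\beta\Lambda p^*$. By Chebyshev's inequality the failure probability is at most $z^4p^*/(\beta\Lambda)\le2/z$.
\item $\xi_2\le z^{-2}\beta\Lambda$. Given $i\in S'\cap B$, another element of $S'$ lies in $B$ with probability at most $\beta s\le z^{-3}$. So $\E\xi_2\le z^{-3}\beta\Lambda$, and Markov's inequality applies.
\item $|H\cap B|\ge\beta(k-k')-z^4$. This is Chebyshev's inequality for $k-k'$ fixed elements of $H$.
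\end{itemize}
Assume all three. Then $|T\setminus H|\le\beta k'+2z^4$. The events $S'\cap B=\{i\}$ are disjoint, and $a_i=0$ for $i\in H$. Therefore
\begin{align*}
\P[S\cap B\not\subseteq T]\ \ge\ \sum_{i\notin T}a_i
&\ge(1-2z^{-2})\beta(k'p^*+\eps/2)-(\beta k'+2z^4)p^*\\
&\ge(1-2z^{-2})\beta\eps/2-4z^4\tau_* .
\end{align*}
As $z^4\tau_*=\beta\eps/z$, this is at least $\beta\eps/4$.
\end{proof}

\begin{lemma}\label{stage2}
With probability at least $0.99-o(1)$, Stage 2 does not reject a $k$-covered distribution, and it rejects a distribution of type II.
\end{lemma}

\begin{proof}
Suppose $T_0$ covers $\mu$ and $|T_0|\le k$. By Chebyshev's inequality, $|T_0\cap B|\le K$ with probability $1-o(1)$. Then $B$ is $\tau_*$-thin and $U\subseteq T_0\cap B$, so $\mu'$ is $K$-covered.

Suppose $\mu$ has type II and step 2 does not reject. By Lemma~\ref{list}, $U\supseteq H\cap B$ and $\hit(B\setminus U)\le10z^{10}\eps/k$. If $\rho_*>1$ then $\rho_*^2\hit(B\setminus U)=O(z^{10}/w)=o(1)$. So the gain in step 3 is at least $\rho_*^2/2$ in all cases. Let $|T|\le K$. If $T\not\supseteq U$, then $T$ contains no sample of $\mu'$. If $T\supseteq U$, then by Lemma~\ref{subsample} a sample of $\mu'$ leaves $T$ with probability at least $(\rho_*^2/2)(\beta\eps/4)=\delta$. Thus $\mu'$ is $(K,\delta)$-uncovered.
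\end{proof}

\subsubsection{The counting stage}

A distribution of type III has more than $k$ frequent elements, but the excess may be too small to survive subsampling. As in \cite{ABRW}, we look for it separately at each dyadic scale.

Let $\nu(\tau)=|\{i:p_i\ge\tau\}|$. A \emph{scale} is a number $q=2^a\tau_*$, with $a\ge0$ an integer, such that $q\le\min(\eps,L^2/w)$. There are at most $L$ scales. For a scale $q$ and $0\le j\le\lfloor L^2/2\rfloor$, put
\[
d=\Bigl\lceil\frac{\eps}{4Lq}\Bigr\rceil\le k,\qquad \tau_j=(1-\eta)^jq\in[q/2,q],\qquad x_j=\nu(\tau_j)-k-d/2 .
\]
Call the scale \emph{regular} if both of the following hold.
\begin{enumerate}
\item[(R1)] All the $x_j$ have the same sign, called the sign of the scale, and $|x_j|\ge d/2$.
\item[(R2)] There is an event $\mathcal E$, determined by $S$, with $\P[\mathcal E]\le z^8q$, such that for all $j$,
\[
\sum_{i:\,p_i<\tau_j}\P[i\in S\text{ and not }\mathcal E]\le8Lq|x_j| .
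\]
\end{enumerate}

\begin{lemma}\label{regular}
If $\mu$ is $k$-covered, then every scale is regular and negative. If $\mu$ has type III, then some scale is regular and positive.
\end{lemma}

\begin{proof}
If $\mu$ is $k$-covered then $x_j\le-d/2$, and at most $k-\nu(\tau_j)\le|x_j|$ elements have $0<p_i<\tau_j$. So (R2) holds with $\mathcal E$ empty.

Let $\mu$ have type III, and put $\Sigma=\sum_{k<i\le|H|}\min(p_i,\eps)$. We have $\P[S\not\subseteq[k]]\ge\eps$ and $\P[S\not\subseteq H]\le\ell<\eps/2$, so $\Sigma\ge\eps/2$. Every term of $\Sigma$ lies between $\tau_*$ and $\min(\eps,L^2/w)$, and hence in $[q,2q)$ for some scale $q$. It follows that some scale satisfies
\[
q\,(\nu(q)-k)\ge\frac{\Sigma}{2L}\ge\frac{\eps}{4L}.
\]
For this scale $\nu(q)-k\ge d$, so $x_j\ge(\nu(q)-k)/2\ge d/2$. This is (R1).

Let $\mathcal E$ be the event $|S\setminus H|>s$. Its probability is at most $\ell/s\le z^9\eps/k\le z^8q$. In the sum in (R2), the elements of $H$ have $i>k$ and $p_i<\eps$, so they contribute at most $\Sigma$. The other elements contribute at most $\ell\le\Sigma$. Finally, $2\Sigma\le4Lq(\nu(q)-k)\le8Lqx_j$.
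\end{proof}

We now explain how to find the sign of a regular scale. Give each element a qubit, and steer all the qubits around a small loop. A qubit that completes the loop acquires a geometric phase \cite{AA}. We cancel the motion of the qubits of frequent elements by interleaving sign flips, as in dynamical decoupling \cite{VL}. The total phase then counts the remaining elements. Few frequent elements are excited at any moment, so $\List$ can supply the sign flips.

An \emph{equatorial rotation by angle $\alpha$} is a matrix $V=e^{i\alpha\sigma}$, where $\sigma=X\cos\chi+Y\sin\chi$ for some $\chi$. Since $\sigma$ anticommutes with $Z$, we have $ZVZV=I$.

\begin{lemma}\label{loop}
For $0<\vartheta\le1/2$, there are three equatorial rotations, each by an angle $O(\sqrt\vartheta)$, whose product maps $\ket0$ to $e^{i\vartheta}\ket0$.
\end{lemma}

\begin{proof}
Choose $\alpha\in(0,\pi/4)$ with $\tan^2\alpha=\tan\vartheta$, so that $\alpha=O(\sqrt\vartheta)$. Then
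\[
e^{i\alpha X}e^{-i\alpha Y}\ket0=(\cos^2\alpha+i\sin^2\alpha)\ket0+(1+i)\sin\alpha\cos\alpha\,\ket1 .
\]
The first amplitude has argument $\vartheta$. So this state is $e^{i\vartheta}(\cos\alpha'\ket0+e^{i\chi}\sin\alpha'\ket1)$ for some $\chi$ and some $\alpha'=O(\alpha)$. An equatorial rotation by $\alpha'$ takes the vector in parentheses to $\ket0$.
\end{proof}

Fix a scale $q$, an index $j\ge1$, and $0<\vartheta\le1/(2d)$. Split each rotation in Lemma~\ref{loop} into an even number of equal pieces, each of angle at most $\sqrt{z/k}$. This needs $O(1+\sqrt{k/(dz)})$ pieces. The \emph{experiment} $(q,j,\vartheta)$ uses $N$ qubits, initially $\ket{0^N}$, whose basis states we view as sets $B\subseteq[N]$. For each piece $V$ in order, it does the following.
\begin{enumerate}
\item Apply $V$ to all $N$ qubits.
\item Run $\List(B,\tau_{j-1})$ coherently with $u=\lfloor w/L^7\rfloor\ge z^{10}$. Multiply by $(-1)^{|U|}$, or by $1$ on \textsc{Overflow}. Then run $\List$ backwards.
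\end{enumerate}
Let $\mathcal U$ be this unitary times the known phase $e^{-i\vartheta(N-k-d/2)}$. The experiment is a Hadamard test that outputs $\pm1$ with mean $-\mathrm{Im}\,\langle0|\mathcal U\ket0$. Only the rotations and phases need to be controlled, so the test costs no extra queries.

\begin{lemma}\label{experiment}
Suppose that $q$ is regular, $|x_j-x_{j-1}|\le|x_j|/\sqrt L$, and $\vartheta|x_j|\le1/4$. Then the experiment $(q,j,\vartheta)$ has mean $\sin(\vartheta x_j)+o(1)$.
\end{lemma}

\begin{proof}
Partition $[N]$ into
\[
\mathcal A=\{i:p_i\ge\tau_{j-1}\},\qquad \mathcal F=\{i:\tau_j\le p_i<\tau_{j-1}\},\qquad \mathcal G=\{i:p_i<\tau_j\}.
\]
By assumption $|\mathcal F|\le|x_j|/\sqrt L$. Consider an ideal process in which step 1 skips the qubits of $\mathcal F$, and step 2 applies $Z$ to exactly the qubits of $\mathcal A$. Its state is always a product state with clean workspace. A qubit of $\mathcal A$ returns to $\ket0$ after every second piece, and a qubit of $\mathcal G$ completes the loop. Since $|\mathcal G|=N-\nu(\tau_j)$, the final state, including the known phase, is $e^{-i\vartheta x_j}\ket0$.

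The distance between the real and ideal final states is at most the sum of the errors that the real steps make on the ideal states. For a piece of angle $\alpha$, step 1 makes an error of $(2-2\cos^{|\mathcal F|}\alpha)^{1/2}\le\alpha\sqrt{|\mathcal F|}$. These errors sum to $O(\sqrt{\vartheta|\mathcal F|})=O(L^{-1/4})$.

Step 2 makes an error of at most $2\sqrt\zeta$. Here $\zeta$ is the probability that $\List(B,\tau_{j-1})$ fails to return $B\cap\mathcal A$, when $B$ is obtained by measuring the ideal state. This set $B$ avoids $\mathcal F$, and it includes the other elements independently. Each element is included with probability $O(\vartheta)$. For an element of $\mathcal A$, the probability is also at most $z/k$.

Since $|\mathcal A|\le2k+|x_j|$, we get $\E|B\cap\mathcal A|\le2z+O(1)$. Also, with $\mathcal E$ as in (R2),
\[
\hit(B\cap\mathcal G)\le\P[\mathcal E]+\sum_{i\in B\cap\mathcal G}\P[i\in S\text{ and not }\mathcal E].
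\]
The last sum has independent terms in $[0,q]$, and its mean is $O(\vartheta Lq|x_j|)=O(Lq)$. By the Chernoff bound, except with negligible probability,
\[
|B\cap\mathcal A|\le z^9\qquad\text{and}\qquad\hit(B\cap\mathcal G)\le(z^8+z)q\le z^9\tau_{j-1}.
\]
Then $B$ is $\tau_{j-1}$-thin, so Lemma~\ref{list} shows that $\zeta$ is negligible. There are $O(\sqrt k)$ pieces, and the total error is $o(1)$.
\end{proof}

\noindent\textbf{Stage 3.}
\begin{enumerate}
\item For every scale $q$, every $1\le j\le\lfloor L^2/2\rfloor$, and every power of two $\vartheta\in[1/(8N),1/(2d)]$, average $L^2$ runs of the experiment $(q,j,\vartheta)$. Perform all runs in parallel.
\item For each $(q,j)$, find the smallest $\vartheta$ whose average has absolute value at least $0.1$. The pair votes for the sign of that average, and abstains if there is no such $\vartheta$.
\item Reject if, at some scale, more than half of the indices $j$ vote positive.
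\end{enumerate}

\begin{lemma}\label{stage3}
Stage 3 has width at most $w$ and $O(R_0)$ rounds. Except with negligible probability, at every regular scale more than half of the indices vote for the sign of the scale.
\end{lemma}

\begin{proof}
There are $O(L^6)\le L^7$ runs, each of width at most $w/L^7$. Since $wq\le L^2$, each call to $\List$ takes $O(L^{6.5}/\sqrt{wq})$ rounds. Using $q\ge z\eps/k$, $dq\ge\eps/(4L)$ and $z\ge L^{15}$, the number of rounds is
\[
O\left(\Bigl(1+\sqrt{\frac{k}{dz}}\Bigr)\frac{L^{6.5}}{\sqrt{wq}}\right)
=O\left(L^7\sqrt{\frac{k}{z\eps w}}\right)
=O\left(\sqrt{\frac{k}{\eps wL}}\right)=O(R_0).
\]

Except with negligible probability, every average is within $0.01$ of its mean. Fix a regular scale. The sequence $|x_j|$ is monotone and lies in $[1/2,N]$. If $|x_j-x_{j-1}|>|x_j|/\sqrt L$, then the sequence changes at $j$ by a factor of at least $1+L^{-1/2}$. This happens for only $O(L^{3/2})=o(L^2)$ indices.

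Let $j$ be any other index. By Lemma~\ref{experiment}, the average is within $0.02$ of $\sin(\vartheta x_j)$ whenever $\vartheta|x_j|\le1/4$. Since $d/2\le|x_j|\le N$, one of the values of $\vartheta$ satisfies $1/8<\vartheta|x_j|\le1/4$. Its average has absolute value at least $\sin(1/8)-0.02>0.1$. So the $\vartheta$ selected in step 2 satisfies $\vartheta|x_j|\le1/4$, and its average has the sign of $x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{width}]
The three stages have width at most $w$ and $O(R_0)$ rounds in all, and $\log z=\Theta(\log\min(w,k))$. By Lemmas~\ref{stage2}, \ref{regular} and~\ref{stage3}, a $k$-covered distribution is rejected with probability at most $0.01+o(1)$. A $(k,\eps)$-uncovered distribution is rejected by the stage for its type with probability at least $0.99-o(1)$. Together with the choice of $h$, the error is less than $1/3$.
\end{proof}

\section{Lower bounds for testing in few rounds}\label{lower}

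Throughout this section $k$ is sufficiently large, $n\ge9k$, and $2^{-0.9k}\le\eps\le1/3$.

\subsection{A first approach}

One might try to simulate the tester with classical samples and then quote a lower bound for support size. This is done in \cite{BGY} for testing unitaries without access to their inverses. That argument masks the oracle with random phases, which inverse queries would cancel, and a Boolean oracle is its own inverse. On the other hand, the Boolean lower bounds in \cite{BKT,BGY,KMSS} use the degree of the acceptance polynomial. The degree bound is the same for parallel and for sequential queries, so these arguments cannot go beyond $\sqrt{k/\eps}$.

We instead bound the Taylor coefficients of the acceptance probability in a way that depends on the number of rounds. The proof purifies the random oracle, following Zhandry \cite{Zhandry}; see \cite{CFHL} for earlier use of that technique with parallel queries.

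\subsection{An $\Omega(k/(\eps R\log k))$ lower bound}

\begin{theorem}\label{lb}
Every $R$-round tester for $k$-juntas makes $\Omega(k/(\eps R\log k))$ queries.
\end{theorem}

\begin{lemma}\label{taylor}
Let $\mathcal I$ be a finite set and $f_0$ a Boolean function. For each input $v$ let $\Gamma(v)\subseteq\mathcal I$ have size at most $m$. Let $A$ contain each element of $\mathcal I$ independently with probability $\sin^2\sqrt\lambda$, and put $f(v)=f_0(v)(-1)^{|A\cap\Gamma(v)|}$. Let $F(\lambda)$ be the probability that a given $R$-round, $t$-query algorithm rejects $f$. Then for all $\lambda\ge0$,
\[
F(\lambda)=\sum_{b\ge0}F_b\lambda^b\qquad\text{with}\qquad|F_b|\le\frac{(64mRt)^b}{b!}.
\]
\end{lemma}

\begin{proof}
Defer all measurements and write the answer qubits in the Hadamard basis. Round $j$ then multiplies each basis state $\ket e$ of the algorithm by $\pm(-1)^{|A\cap Q_j(e)|}$. The sign and the set $Q_j(e)\subseteq\mathcal I$ do not depend on $A$, and $|Q_j(e)|\le mt_j$.

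Let $\theta^2=\lambda$ and $J=\ket1\langle0|-\ket0\langle1|$. Represent $A$ by a register with one qubit for each element of $\mathcal I$, in the state $e^{\theta J}\ket0=\cos\theta\ket0+\sin\theta\ket1$. Controlled on $e$, round $j$ applies $Z$ to the qubits in $Q_j(e)$. Change basis by $e^{\theta J}$ on every qubit of this register. The register now starts in the all-zero state. Since $e^{-\theta J}Ze^{\theta J}=Ze^{2\theta J}$, round $j$ becomes $D_je^{2\theta G_j}$, where $D_j$ is a diagonal unitary independent of $\theta$ and
\[
G_j=\sum_e\ket e\langle e|\otimes\sum_{a\in Q_j(e)}J_a .
\]

The operator $G_j$ changes the Hamming weight of the register by $\pm1$. Restrict it to states of weight less than $i$. Its raising part has at most $mt_j$ nonzero entries in each column and at most $i$ in each row. Its lowering part satisfies the same bounds with rows and columns exchanged. All nonzero entries are $\pm1$, so the restriction has norm at most $2\sqrt{mt_ji}$.

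The rejection probability is the expectation, in the initial state, of a product of operators. This product contains $2R$ exponentials $e^{\pm2\theta G_j}$, two for each round. Its other factors do not depend on $\theta$, preserve the weight, and have norm at most $1$. Expand the exponentials, and consider a term in which they contribute powers $a_1,\dots,a_{2R}$ with sum $a$. The $i$-th factor $G_j$ from the right acts on a state of weight less than $i$. Writing $t_{R+j}=t_j$, the coefficient of $\theta^a$ therefore has absolute value at most
\[
\sqrt{a!}\sum_{a_1+\dots+a_{2R}=a}\ \prod_{j=1}^{2R}\frac{(4\sqrt{mt_j})^{a_j}}{a_j!}
=\frac{\bigl(8\sum_{j=1}^R\sqrt{mt_j}\bigr)^a}{\sqrt{a!}}
\le\frac{(64mRt)^{a/2}}{\sqrt{a!}},
\]
by the Cauchy--Schwarz inequality. The probability is even in $\theta$, so only $a=2b$ occurs. The lemma follows from $\sqrt{(2b)!}\ge b!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lb}]
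We use the parity-address functions of \cite{BGY}, which descend from the addressing functions of \cite{AS}. Their parameters are drawn from two distributions with matching moments, as in \cite{RRSS,WY,BGY}. Changing one parameter at a time and truncating a Taylor series is also the strategy of \cite{KMSS}.

Let $r=\lfloor0.95k\rfloor$ and $M=8k$. Given $\lambda_1,\dots,\lambda_M\ge0$, put each address $x\in\bits^r$ in the set $A_i$ independently with probability $\sin^2\sqrt{\lambda_i}$. For $y\in\bits^M$ define
\[
f(x,y)=\prod_{i:\,x\in A_i}y_i .
\]
The other $n-r-M$ variables are irrelevant.

Let $D=\lceil2\log k\rceil$ and $\lambda_*=4\eps/k$. For $-D\le j\le D$ put
\[
v_j=1+1000j^2,\qquad \omega_j=\frac1{2v_j}\binom{2D}{D+j}\Big/\binom{2D}{D}.
\]
Binomial weights on squares are familiar from \v Spalek's dual polynomial for OR \cite{Spalek}. We have $\omega_0=1/2$ and $\sum_{j\ne0}\omega_j\le1/500$. The distribution $\pi_{\mathrm{Reject}}$ puts mass $\omega_j$ on $\lambda_*v_j$ for each even $j$, and $\pi_{\mathrm{Accept}}$ does so for each odd $j$. The masses for $j$ and $-j$ add, and each distribution puts its remaining mass on $0$.

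For $1\le b\le D$, the difference of the $b$-th moments of these distributions is a multiple of
\[
\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}v_j^{\,b-1}.
\]
This is a finite difference of order $2D$ of a polynomial of degree $2b-2<2D$, so it is zero.

\emph{Drawing the $\lambda_i$ independently from $\pi_{\mathrm{Accept}}$.} The expected number of nonzero $\lambda_i$ is at most $0.016k$. With probability $1-o(1)$ there are at most $k/20$, and then $f$ is a $k$-junta.

\emph{Drawing the $\lambda_i$ independently from $\pi_{\mathrm{Reject}}$.} With probability $1-o(1)$, at least $3k$ indices have $\lambda_i=\lambda_*$. Fix $3k$ of them, and let $I$ be a subset of these of size $2k$. Each address lies in $\bigcup_{i\in I}A_i$ independently with probability
\[
1-\cos^{4k}\sqrt{\lambda_*}\ \ge\ 1-e^{-8\eps}\ \ge\ 2.5\eps .
\]
So this union has density at least $2\eps$, except with probability $\exp(-\eps2^r/20)$. Since $\eps2^r\ge2^{0.05k-1}$, this holds for all of the at most $2^{3k}$ sets $I$ with probability $1-o(1)$. Every $k$-junta ignores the variables $y_i$, $i\in I$, for some such $I$. At an address in the union, flipping one of these variables always changes $f$, so the junta errs on half of the strings $y$. Hence $f$ is $\eps$-far from $k$-juntas.

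The rejection probabilities of a tester in the two cases therefore differ by at least $1/3-o(1)$. Suppose the tester has $R$ rounds and $t$ queries, with $64Rt\lambda_*v_D\le D/(2e)$. Switch the distributions of $\lambda_1,\dots,\lambda_M$ one at a time. At step $i$, condition on all the sets other than $A_i$. Lemma~\ref{taylor} applies with $m=1$, taking $\Gamma(x,y)=\{x\}$ if $y_i=-1$ and $\Gamma(x,y)=\emptyset$ otherwise. The terms with $b\le D$ cancel, so the rejection probability changes by at most
\[
\sum_{b>D}\frac{(64Rt\lambda_*v_D)^b}{b!}\le\sum_{b>D}2^{-b}\le k^{-2}.
\]
The total change is at most $8/k$, a contradiction. Hence
\[
Rt>\frac{D}{128e\,\lambda_*v_D}=\Omega\Bigl(\frac{k}{\eps\log k}\Bigr).
\]
This proves Theorem~\ref{lb} and completes the proof of Theorem~\ref{main}.
\end{proof}

\subsection{Testers with one-sided error}

The logarithmic saving requires two-sided error.

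\begin{theorem}
Every $R$-round tester for $k$-juntas with one-sided error makes $\Omega(k/(\eps R))$ queries.
\end{theorem}

\begin{proof}
Use the functions above with $\lambda_1=\dots=\lambda_M=\lambda$, and let $F(\lambda)$ be the rejection probability. Lemma~\ref{taylor} applies with $\mathcal I=[M]\times\bits^r$, $\Gamma(x,y)=\{(i,x):y_i=-1\}$, and $m=M$. If $\sum_i|A_i|\le k/20$, then $f$ is a $k$-junta and is never rejected. So $F(\lambda)=O(\lambda^{\lfloor k/20\rfloor+1})$ as $\lambda\to0$, which means that $F_b=0$ for $b\le k/20$.

At $\lambda=\lambda_*$ the function is $\eps$-far with probability $1-o(1)$, as shown above. Therefore
\[
\frac23-o(1)\le F(\lambda_*)\le\sum_{b>k/20}\frac{(2048\,\eps Rt)^b}{b!}.
\]
If $2048\,\eps Rt\le k/(40e)$, the right side is at most $\sum_{b>k/20}2^{-b}=o(1)$. Hence $Rt=\Omega(k/\eps)$.
\end{proof}

\section{Conclusion}

We have shown that $\Theta(k/(\eps R\log k))$ quantum queries are necessary and sufficient to test $k$-juntas in $R\le k^{-\gamma}\sqrt{k/\eps}$ rounds. A constant number of rounds gives no asymptotic advantage over Fourier sampling, with either one-sided or two-sided error.

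When $R$ is within a factor $k^{o(1)}$ of $\sqrt{k/\eps}$, our bounds agree only up to factors polylogarithmic in $k$. The logarithmic saving must disappear somewhere in this range, since the fully adaptive complexity is $\Theta(\sqrt{k/\eps})$. Is the expression in Theorem~\ref{width} the right number of rounds for every width $w\ge2$?

\end{document}
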